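# A sharp noise limit for exact ranking by angular synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise exact ranking can tolerate in the Gaussian model used by Rao to analyse SyncRank. With SyncRank's own angular embedding, no estimator succeeds beyond noise of order $1/\sqrt{n\log n}$, a factor $n$ below the level that Rao announces. If the embedding may use $L$ different frequencies, the threshold has order $n^{-1/L}\sqrt{n/\log n}$. Our main result is a construction. For every $c<1$ we assign $O(\log n)$ frequencies to the pairs so that a polynomial-time algorithm recovers the whole ranking at noise level $c\sqrt{n/\log n}$. For $c>1$, recovery is impossible under every unit-modulus encoding. Pairwise phase comparisons therefore reach Shannon capacity with an efficient decoder.

## 1 Introduction

Ordering $n$ items from noisy pairwise comparisons is a basic problem of statistics. Cucuringu's SyncRank [1] solves it on the circle. Each rank difference is multiplied by $\pi/(n-1)$ and read as an angle. One phase per item is then estimated by angular synchronization, and the phases are sorted.

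Rao [2] studies this method when the matrix of phase differences is observed in Gaussian noise of level $\sigma$. The main theorem of [2], a version of the theorem of Zhong and Boumal [3], says that the semidefinite relaxation is tight for $\sigma\le c_0\sqrt{n/\log n}$. The abstract of [2] announces exact recovery of the ranking in the same range. Tightness, however, does not put the estimated phases in the right order, and we show that the announced guarantee is false for this embedding.

We then ask how far the guarantee can be pushed if the factor $\pi/(n-1)$ may vary from pair to pair. Order $\log n$ different factors are necessary and sufficient to reach the scale $\sqrt{n/\log n}$. The threshold constant is $c_0=1$, and every smaller constant is achieved in polynomial time.

The lower bounds use standard arguments. The construction has to overcome two obstacles. First, it estimates each phase from many harmonics, each too weak for a spectral method. We start this process in a small seed and relay it through the other items. Second, exact recovery must exclude all $\binom n2$ swaps. If all items used the same frequencies, a displacement that is hard to detect for one item would be hard to detect for all. We make these events independent by giving each item its own random selection of frequencies.

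### 1.1 Related Works

Gao and Zhang [4] found the minimax error for estimating phases at one frequency. Gao [5] showed that exact ranking needs a logarithmic signal-to-noise ratio between neighbouring ranks. Our one-frequency threshold is an instance of that phenomenon. Capacity questions for binary comparisons are studied in [6].

The closest results concern recovery of labels from pairwise differences. Chen, Suh and Goldsmith [7] give conditions that are tight up to constants. Applied to independent uniform frequencies in $(2\pi/n)\mathbb Z$, their Theorem 1 gives recovery up to a cyclic shift for $c<1/\sqrt3$, by exhaustive search. Chen and Candès [8] reach the sharp threshold efficiently when the alphabet is fixed, whereas ours has size $n$.

Gao and Zhao [9] estimate phases from the peak of a sum of harmonics, as our relay does. When every harmonic is below the spectral threshold, the low-degree bounds of [10, 11] give evidence that efficient recovery is impossible.

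Seeding and relaying is the idea of spatial coupling [12]. It has been used for sparse superposition codes [13] and, as a proof device, for rank-one estimation [14]. Our last step is a projected power method [8, 15]. Its analysis uses the counting argument familiar from Gaussian database alignment [16]. To our knowledge, the efficient capacity-achieving design and the dependence of the threshold on $L$ are new.

## 2 Theorems

### 2.1 Ranking Data Model

The **ranking** is a permutation $r$ of $[n]$. A **design** is a real symmetric matrix $\omega$, known to the estimator and chosen independently of $r$. Its **frequencies** are the distinct values of $\omega_{jk}$ for $j\ne k$. We observe

$$C_{jk}=e^{i\omega_{jk}(r_j-r_k)}+\sigma W_{jk},\qquad j\ne k. \tag{2.1}$$

As in [2], all the $W_{jk}$ are independent $\mathcal{CN}(0,1)$ variables. For a Hermitian noise matrix, divide every threshold below by $\sqrt2$. The constant design $\omega_{jk}=\pi/(n-1)$ gives the model $C=zz^*+\sigma W$ of [2].

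### 2.2 Main results

**Theorem 2.1 (Capacity of Angular Embedding).** *Let $\sigma=c\sqrt{n/\log n}$ with $c>0$ fixed.*

*(a) If $c<1$, there are a random design with $O(\log n)$ frequencies and an estimator $\hat r$, computable in $O(n^4\log n)$ operations, such that $\min_r\mathbb P(\hat r=r)\to1$.*

*(b) If $c>1$ and $r$ is uniform, then every design and every estimator satisfy*

$$\mathbb P(\hat r=r)\le\exp\big(-[(1-1/c)^2-o(1)]\,n\log n\big).$$

*This remains true if the signal in (2.1) is any function of $r$ with entries of modulus at most $1$.*

**Theorem 2.2 (Threshold with $L$ Frequencies).** *Put $\sigma_L=n^{-1/L}\sqrt{n/\log n}$. There is an absolute constant $c_1>0$ such that the following hold uniformly in $L\ge1$.*

*(a) If $\sigma\le c_1\sigma_L$, a random design with at most $L$ frequencies and a polynomial-time estimator achieve $\min_r\mathbb P(\hat r=r)\to1$.*

*(b) If $\sigma\ge120\,\sigma_L$, $r$ is uniform and $n$ is large, then every design with at most $L$ frequencies and every estimator satisfy $\mathbb P(\hat r=r)\le n^{-1/4}$.*

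By averaging, both parts (a) also give deterministic designs for a uniform $r$. Running times count real arithmetic operations. We treat eigenvectors and maxima of trigonometric polynomials of bounded degree as exactly computable.

### 2.3 Steps

We now describe the design and estimator of Theorem 2.1(a). Choose $\delta\in(0,10^{-3})$ with $c^2(1+10\delta)(1-9\delta)^{-2}<1-2\delta$. Then choose integer constants $Q,s_0,K,R$ in this order, each sufficiently large in terms of $\delta$ and the earlier ones. Put

$$\tau=\frac{\sigma}{\sqrt2},\quad s=\frac{\log Q}{(1-9\delta)^2},\quad N=\Big\lceil\frac{(1+10\delta)\log n}{\log Q}\Big\rceil,\quad m=\frac n{RK},\quad p=\frac{s\tau^2}{m},\quad p_0=\frac{s_0\tau^2}{m}.$$

For large $n$, these choices give

$$(2s+1)N\tau^2/n\le1-\delta. \tag{2.2}$$

Write $t_j=r_j-r_1$, and let $|u|_\circ$ be the distance from $u$ to $2\pi\mathbb Z$. The estimator uses $Y=(C+C^*)/2$, whose entries are

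$$Y_{jk}=e^{i\omega_{jk}(t_j-t_k)}+\tau\xi_{jk}.$$

Here $\xi$ is Hermitian, with independent $\mathcal{CN}(0,1)$ entries above the diagonal.

**1. Angular Embedding.** There are $N$ *slots*. In each slot $\nu$, every item has a *position* $(a,\ell)$, consisting of a *colour* $a\in[R]$ and a *layer* $\ell\in\mathbb Z_K$.

- Item $1$ has position $(1,1)$ in every slot.
- For each slot $\nu$ and each position $v$ with nonzero layer, one further item is the *probe* of $(\nu,v)$. It has position $v$ in slot $\nu$ and $(1,1)$ in the other slots.
- Item $1$ and the $O(\log n)$ probes are *special*. All other items are *ordinary*, and their positions are independent and uniform.

A *cell* is the set of ordinary items with a given position in a given slot.

Draw independent uniform *base frequencies* $\beta_{\nu,a}\in[0,2\pi)$. Let $\alpha_{j\nu}=\beta_{\nu,a}$, where $a$ is the colour of $j$ in slot $\nu$, and let $\theta_{j\nu}=\alpha_{j\nu}t_j$.

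Every slot $\nu$ in which $j$ and $k$ have the same colour offers the pair $\{j,k\}$ the following labels.

- If their layers differ by $\pm1$, it offers $(\nu,q)$ for each $q\in[Q]$, with weight $p/Q$ and frequency $q\alpha_{j\nu}$.
- If both layers are $0$, it offers $(\nu,\mathrm{seed})$, with weight $p_0$ and frequency $\alpha_{j\nu}$.

A pair is *overloaded* if its total weight exceeds $1$. Every other pair independently takes at most one label, with probabilities equal to the weights. We let $\omega_{jk}$ be the frequency of the label taken, or $0$ if there is none. There are at most $NRQ+1$ frequencies. The positions and labels form the *layout*, which is independent of the base frequencies. The estimator knows both.

**2. Seed Synchronization.** For each cell in layer $0$ of slot $\nu$, restrict $Y$ to the cell and keep only the entries labelled $(\nu,\mathrm{seed})$. Let $\hat\theta_{j\nu}$ be the arguments of the entries of a leading eigenvector.

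**3. Relay.** Treat the layers $\ell=1,\dots,K-1$ in order. Suppose that $j$ has position $(a,\ell)$ in slot $\nu$, and let $V$ be the cell $(a,\ell-1)$ of that slot. Let $V(j,q)$ be the set of $k\in V$ for which $\{j,k\}$ has label $(\nu,q)$. Choose $\hat\theta_{j\nu}$ to maximize

$$S(\theta)=\frac1Q\operatorname{Re}\sum_{q=1}^Q\frac{e^{-iq\theta}}{|V(j,q)|}\sum_{k\in V(j,q)}Y_{jk}e^{iq\hat\theta_{k\nu}}, \tag{2.3}$$

where empty averages are $0$.

**4. Voting.** The *partner* of a probe is item $1$, in every slot where their positions agree. The partner of an ordinary item, in a slot where its layer is nonzero, is the probe of its position in that slot. Set $\hat t_1=0$, and treat the probes before the ordinary items. If $j$ has partner $k$ in slot $\nu$, that slot votes for every integer $h$ with $|h|<n$ and

$$\big|\hat\theta_{j\nu}-\hat\theta_{k\nu}-\alpha_{j\nu}(h-\hat t_k)\big|_\circ\le2\delta/Q.$$

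Let $\hat t_j$ be an integer with the most votes.

**5. Rank Extraction.** Let $\mathcal T$ be the set of bijections from $[n]$ onto an interval of $n$ integers containing $0$, so that $t\in\mathcal T$. Define

$$B(x,y)=\tau^{-2}\sum_{j\ne k}\operatorname{Re}\big(Y_{jk}e^{-i\omega_{jk}(x_j-y_k)}\big).$$

Start from $y=\hat t$, and repeat $y\leftarrow\arg\max_{x\in\mathcal T}B(x,y)$ for $\lceil\log_2n\rceil$ rounds. Output the order of the entries of $y$.

Each round consists of $n$ linear assignment problems, one per interval, and costs $O(n^4)$. This dominates the running time.

### 2.4 Noise Regimes

The two theorems separate three regimes.

1) **Low noise.** For $\sigma\le c_1/\sqrt{n\log n}$, one frequency suffices.

2) **Intermediate noise.** Between $120/\sqrt{n\log n}$ and $c_0\sqrt{n/\log n}$, the SyncRank relaxation is tight, but with high probability its ranking is wrong. More frequencies restore exact recovery. At constant $\sigma$, for example, two frequencies fail and three succeed.

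3) **Beyond capacity.** For $\sigma\ge(1+\varepsilon)\sqrt{n/\log n}$, no embedding succeeds.

## 3 Proof of Theorems

### 3.1 Analytical Framework

"With high probability" means with probability $1-o(1)$. All estimates are uniform in $r$ and in the indices involved. The letter $\kappa$ denotes an absolute constant that may change from line to line. In Sections 3.4–3.7, implied constants may depend on $c,\delta,Q,s_0,K,R$. The symbol $\circ$ between matrices or vectors is the entrywise product.

The first tool is a Gaussian form of Arimoto's strong converse [17].

**Lemma 3.1 (Gaussian Testing Bound).** *Suppose that $M$ equally likely signals lie within Euclidean distance $D$ of a fixed point, and that one of them is observed with independent $\mathcal{CN}(0,\sigma^2)$ noise in each coordinate. If $0<D/\sigma<\sqrt{\log M}$, any test identifies it with probability at most $\exp(-(\sqrt{\log M}-D/\sigma)^2)$.*

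*Proof.* Let $P_a$ be the law under signal $a$, let $E_a$ be its decision region, and let $P_0$ be the Gaussian law centred at the fixed point. For $\gamma>1$, the $\gamma$-th moment of $dP_a/dP_0$ under $P_0$ is at most $e^{\gamma(\gamma-1)D^2/\sigma^2}$. Hölder's inequality gives

$$P_a(E_a)\le P_0(E_a)^{1-1/\gamma}e^{(\gamma-1)D^2/\sigma^2}.$$

By concavity, the average over $a$ is at most $M^{-(1-1/\gamma)}e^{(\gamma-1)D^2/\sigma^2}$. Take $\gamma=\sigma\sqrt{\log M}/D$. ∎

**Lemma 3.2 (Spectral Estimates).** *For Hermitian matrices of order at most $n$, the following hold.*

*(i) If $X$ has zero diagonal and independent centred entries of modulus at most $1$ above it, then $\|X\|\le\kappa\sqrt n$ with probability at least $1-n^{-3}$.*

*(ii) If $A$ is the adjacency matrix of a fixed graph of maximum degree $d$, then $\|A\circ\xi\|\le\kappa(\sqrt d+\sqrt{\log n})$ with probability at least $1-n^{-3}$.*

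*(iii) Let $u,u'$ be unit leading eigenvectors of $H$ and $H+E$. If the two largest eigenvalues of $H$ differ by $g>0$, then $\min_\psi\|u'-e^{i\psi}u\|\le\kappa\|E\|/g$.*

Part (i) is standard and (iii) is the Davis–Kahan theorem; see [18, Chapter 4]. Part (ii) is the bound of Bandeira and van Handel [19], applied to the real and imaginary parts of the upper triangle. We pass from vectors to angles with the elementary inequality

$$|\arg z'-\arg z|_\circ\le\pi|z'-z|/|z|. \tag{3.1}$$

### 3.2 Proof of the Lower Bounds

For a random design, condition on the design.

**Theorem 2.1(b).** Apply Lemma 3.1 with $M=n!$, the zero matrix as centre, and $D=n$. Here $D/\sigma=c^{-1}\sqrt{n\log n}$ and $\log M\sim n\log n$. ∎

**Theorem 2.2(b).** Let $H=\lfloor(n/2)^{1/L}\rfloor\ge n^{1/L}/4$. Dirichlet's approximation theorem gives an integer $1\le h\le H^L\le n/2$ such that every frequency satisfies

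$$|\omega_{jk}h|_\circ\le2\pi/H\le\rho:=8\pi n^{-1/L}.$$

Draw a uniform ranking $r^0$ and an independent uniform $a\in[n-h]$. Obtain $r$ from $r^0$ by exchanging the ranks $a$ and $a+h$. Then $r$ is uniform. Reveal $r^0$ to the estimator.

The exchange changes $4(n-2)$ signal entries by at most $\rho$, and two more by at most $2\rho$. Lemma 3.1 therefore applies with $M\ge n/2$ and $D=2\rho\sqrt n$. Since $D/\sigma\le0.42\sqrt{\log n}$, the success probability is at most $n^{-1/4}$ for large $n$. ∎

The model in [2] also permits unequally spaced angles, but these do not help. Among $n$ increasing angles in $[-\pi,\pi]$, at least $(n-1)/2$ consecutive gaps are at most $8\pi/n$. Exchanging across these gaps gives the same bound as for $L=1$.

### 3.3 Recovery with Few Frequencies

We prove Theorem 2.2(a). We may assume that $L\le\log n$, since replacing a larger $L$ by $\lfloor\log n\rfloor$ changes $\sigma_L$ by a bounded factor. Put $\eta=\tau\sqrt{L/n}$. Then $\eta\le c_1$ and $\eta^2\log n\le c_1^2Ln^{-2/L}$.

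**Step 1: Separated frequencies.** A ball of radius $\rho$ occupies at most a fraction $(\rho^2/L)^{L/2}$ of the torus $(\mathbb R/2\pi\mathbb Z)^L$. Take $\rho^2=L(4n)^{-2/L}$. By a union bound, independent uniform $\alpha_1,\dots,\alpha_L$ satisfy

$$\sum_{a=1}^L|\alpha_ah|_\circ^2\ge Ln^{-2/L}/16\qquad(0<|h|<2n) \tag{3.2}$$

with probability at least $1/2$. Fix such a choice. Give each pair an independent uniform index $a\in[L]$ and the frequency $\alpha_a$.

**Step 2: Phases on half of the items.** Split $\{2,\dots,n\}$ into two nearly equal halves, and let $V$ be one of them. Fix $a$. Let $A$ be the adjacency matrix of the pairs in $V$ with index $a$, and let $z_k=e^{i\alpha_at_k}$. The following estimates hold with high probability for all $a$ at once.

All degrees of $A$ are $(1+o(1))|V|/L$, and $\|A-\mathbf 1\mathbf 1^*/L\|\le\kappa\sqrt n$. Hence the top eigenvalue $\lambda_1$ of $A$ and its gap are both $(1+o(1))|V|/L$. The nonnegative leading eigenvector $v$, normalized by $\|v\|^2=|V|$, satisfies $\|v-\mathbf 1\|\le\kappa L$. Therefore

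$$v_k=(Av)_k/\lambda_1\ge\big(\deg k-\kappa L\sqrt{\deg k}\big)/\lambda_1\ge1/2.$$

On $V$ we have $A\circ Y=\operatorname{diag}(z)A\operatorname{diag}(z)^*+\tau A\circ\xi$, and the first term has leading eigenvector $z\circ v$. Let $\hat z$ be the entrywise phase of a leading eigenvector of $A\circ Y$, and put $f_k=\hat z_k\bar z_k$. Lemma 3.2 and (3.1) give $\sum_k|f_k-e^{i\psi}|^2\le\kappa\eta^2n$ for some $\psi$. If $c_1$ is small, the mean $\mu_a$ of the $f_k$ thus satisfies

$$|\mu_a|\ge1/2,\qquad\sum_{k\in V}|f_k-\mu_a|^2\le\kappa\eta^2n.$$

**Step 3: The other items.** For $j\notin V$, let $U$ be the set of $k\in V$ for which $\{j,k\}$ has index $a$. Put $T_{ja}=\sum_{k\in U}Y_{jk}\hat z_k$. These pairs were not used in Step 2, so

$$\bar z_jT_{ja}=|U|\mu_a+\sum_{k\in U}(f_k-\mu_a)+\tau\sqrt{|U|}\,\zeta_{ja},$$

where $\zeta_{j1},\dots,\zeta_{jL}$ are independent $\mathcal{CN}(0,1)$ variables. The middle term has conditional mean zero. By Hoeffding's inequality, with high probability it is $O(\eta\sqrt{n\log n})$ and $|U|\ge n/(3L)$, for all $j$ and $a$. Then (3.1) and a chi-square tail bound give, with high probability for all $j\notin V$,

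$$\sum_a|\arg T_{ja}-\alpha_at_j-\arg\mu_a|_\circ^2\le\kappa\eta^2\sum_a(1+|\zeta_{ja}|^2)\le\kappa\eta^2\log n.$$

Subtracting the angles of item $1$ cancels $\arg\mu_a$. For small $c_1$, (3.2) shows that $t_j$ is the unique integer $h$ with $|h|<n$ that minimizes $\sum_a|\arg T_{ja}-\arg T_{1a}-\alpha_ah|_\circ^2$. Exchanging the two halves recovers the remaining $t_j$. ∎

### 3.4 Regularity of the Layout

The rest of this section proves Theorem 2.1(a). In each slot, call a cell *adjacent* to $j$ if it has the colour of $j$ and a neighbouring layer. We use the notation $V(j,q)$ for both adjacent cells.

**Lemma 3.3 (Regular Layout).** *With high probability the layout is regular, in the following sense.*

*(i) Every item has layer $0$ in at most $N/s_0\le\delta N$ slots.*

*(ii) Every cell has $(1+o(1))m$ items.*

*(iii) Every item belongs to $o(n)$ overloaded pairs.*

*(iv) $|V(j,q)|=(1+o(1))s\tau^2/Q$ for every item $j$, every adjacent cell $V$ and every $q$.*

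*Proof.* An ordinary item violates (i) with probability at most $2^NK^{-N/s_0}$, which is at most $n^{-2}$ for large $K$. Part (ii) follows from Hoeffding's inequality.

Fix positions for $j$ that satisfy (i), and let $k\ne j$ be ordinary. The total weight of $\{j,k\}$ is a sum of $N$ independent terms of size $O(1/N)$. By (2.2), its mean is at most

$$N\frac{2p}{RK}+\frac N{s_0}\cdot\frac{p_0}{RK}=\frac{(2s+1)N\tau^2}{n}\le1-\delta.$$

The pair is therefore overloaded with probability $e^{-\Omega(N)}=o(1)$. These events are independent over $k$, so Hoeffding's inequality and a union bound over $j$ give (iii).

Now fix all positions, satisfying (i)–(iii). Let $(f_k)_{k\in V}$ have modulus at most $1$ and be independent of the labels between $j$ and an adjacent cell $V$. Apart from $o(n)$ overloaded pairs, each $k\in V$ joins $V(j,q)$ independently with probability $p/Q$. Since $pm=s\tau^2\asymp n/\log n$, Hoeffding's inequality gives

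$$\sum_{k\in V(j,q)}f_k=\frac{s\tau^2}{Q}\Big(\frac1{|V|}\sum_{k\in V}f_k+o(1)\Big) \tag{3.3}$$

with probability at least $1-n^{-3}$. Taking $f_k=1$ proves (iv). ∎

### 3.5 Induction on the Layers

Let $F_0(u)=Q^{-1}\sum_{q=1}^Q\cos qu$. For large $Q$,

$$\begin{aligned}F_0''(u)&\le-Q^2/6&&\text{if }|u|\le1/Q,\\ F_0(u)&\le0.9&&\text{if }1/Q\le|u|\le\pi,\\ F_0(u)&\le\delta&&\text{if }\pi/(\delta Q)\le|u|\le\pi.\end{aligned} \tag{3.4}$$

The first bound uses $\cos1>1/2$. The others follow from $|F_0(u)|\le\pi/(Q|u|)$ and from the uniform convergence $F_0(x/Q)\to(\sin x)/x$ on $[1,4]$.

We will define an offset $\psi_{\nu,v}$ for each slot $\nu$ and position $v$. An item $j$ with position $v$ in slot $\nu$ is *accurate* there if

$$|\hat\theta_{j\nu}-\theta_{j\nu}-\psi_{\nu,v}|_\circ\le\delta/Q.$$

The offset may change from layer to layer. This freedom prevents errors from accumulating.

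**Lemma 3.4 (Invariance of Accuracy).** *One can define the offsets, and an event "$j$ is quiet in slot $\nu$" whenever $j$ has nonzero layer in that slot, so that the following hold.*

*(a) Given the base frequencies and a regular layout, these events are independent, and each has probability at least $1-\delta/2$.*

*(b) With high probability, every item is accurate in every slot in which it is quiet.*

*Proof.* We omit the slot from the notation.

**Step 1: The seed.** Fix positions satisfying Lemma 3.3(i)–(iii). Let $V$ be a cell in layer $0$, let $A$ be the adjacency matrix of its seed pairs, and let $z_k=e^{i\theta_k}$. Bounding row sums gives $\|\mathbb EA-p_0\mathbf 1\mathbf 1^*\|=o(p_0m)$. With probability $1-O(n^{-3})$, all degrees are at most $2p_0m$, and Lemma 3.2 gives

$$\|A\circ Y-p_0zz^*\|\le\kappa\tau\sqrt{p_0m}+o(p_0m)\le\kappa s_0^{-1/2}p_0m.$$

Define the offset $\psi$ of $V$ as a minimizer of $|V|^{-1}\sum_k|\hat\theta_k-\theta_k-\psi|_\circ^2$. By Lemma 3.2(iii) and (3.1), the minimum is at most $\kappa/s_0$. If $s_0\ge\kappa Q^2/\delta^3$, at least a fraction $1-\delta$ of $V$ is accurate.

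**Step 2: Expansion of the score.** Let $V$ be a cell in one of the layers $0,\dots,K-2$, with offset $\psi$. Put

$$\varphi_q=\frac1{|V|}\sum_{k\in V}e^{iq(\hat\theta_k-\theta_k-\psi)},\qquad F(u)=\frac1Q\operatorname{Re}\sum_{q=1}^Q\varphi_qe^{-iqu}.$$

Let $u^*$ maximize $F$. Give the next position of the same colour the offset $\psi+u^*$. For an item $j$ in that position, define

$$\zeta_{jq}=\frac{e^{-iq(\theta_j+\psi)}}{\sqrt{|V(j,q)|}}\sum_{k\in V(j,q)}\xi_{jk}e^{iq\hat\theta_k},\qquad Z_j(u)=\frac1{\sqrt{sQ}}\operatorname{Re}\sum_{q=1}^Q\zeta_{jq}e^{-iqu}.$$

Given the positions and base frequencies, $\psi$ and $(\hat\theta_k)_{k\in V}$ depend only on the labels and noise of pairs within earlier layers. None of these pairs contains $j$. So (3.3) applies to the terms of $\varphi_q$. With high probability, for all items and slots and uniformly in $u$, the score (2.3) satisfies

$$S(\theta_j+\psi+u)=F(u)+Z_j(u)+o(1)\big(1+\max_q|\zeta_{jq}|\big). \tag{3.5}$$

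**Step 3: Quiet items.** Condition on the base frequencies and a regular layout. Reveal the noise slot by slot and layer by layer. Each pair has at most one label, so each $\zeta_{jq}$ uses noise entries that have not been used before, with coefficients that are already determined. Hence these variables are independent $\mathcal{CN}(0,1)$ over all items, slots and $q$. Call $j$ *quiet* if

$$\max_q|\zeta_{jq}|\le Q,\qquad\sup_{|u|\le\pi/(\delta Q)}|Z_j(u)|\le\frac{\delta^2}{50},\qquad\sup_uZ_j(u)\le1-8\delta.$$

We check that each condition has probability tending to $1$ as $Q\to\infty$. This is clear for the first.

The process $Z_j$ is stationary, with $\lambda_0:=\mathbb EZ_j(0)^2=1/(2s)$ and $\lambda_2:=\mathbb EZ_j'(0)^2\le Q^2/(2s)$. The supremum in the second condition is at most $|Z_j(0)|+\int_{|u|\le\pi/(\delta Q)}|Z_j'|$. Its mean is therefore at most $(1+2\pi/\delta)/\sqrt{2s}$, which tends to $0$.

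By Rice's formula [20], the expected number of upcrossings of a level $x$ in one period is $\sqrt{\lambda_2/\lambda_0}\,e^{-x^2/(2\lambda_0)}$. The third condition thus fails with probability at most $(1+Q)e^{-s(1-8\delta)^2}$. This tends to $0$ by the choice of $s$, which proves (a).

**Step 4: Inductive step.** Suppose that at least a fraction $1-\delta$ of $V$ is accurate. Then $|\varphi_q-1|\le3\delta$ for all $q$, so

$$|F-F_0|\le3\delta,\qquad|F''-F_0''|\le3\delta Q^2.$$

By (3.4), we have $F(u^*)\ge1-3\delta$ and $|u^*|_\circ<1/Q$. Moreover $F''\le-Q^2/10$ on $[-1/Q,1/Q]$, and $F\le0.9+3\delta$ on the rest of the circle. Consequently

$$F(u)\le F(u^*)-\delta^2/20\qquad\text{whenever }|u-u^*|_\circ>\delta/Q.$$

Let $j$ be quiet, and take such a point $u\in[-\pi,\pi]$.

- If $|u|\le\pi/(\delta Q)$, then $F+Z_j$ is smaller at $u$ than at $u^*$ by at least $\delta^2/20-\delta^2/25$.
- Otherwise $(F+Z_j)(u)\le1-4\delta$, whereas $(F+Z_j)(u^*)\ge1-3\delta-\delta^2/50$.

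Both gaps are positive constants. By (3.5), $j$ is accurate for large $n$.

By (a), with high probability at least a fraction $1-\delta$ of every cell of nonzero layer is quiet. The hypothesis of this step therefore passes from each layer to the next, starting from Step 1. This proves (b). ∎

### 3.6 Recovery of Almost All Ranks

**Lemma 3.5 (Accuracy of Voting).** *With high probability, $\hat t_j=t_j$ for all but $o(n)$ items.*

*Proof.* Fix a regular layout and an item $j\ne1$. It lacks a partner in at most $\delta N$ slots. Call $j$ *reliable* if both of the following hold.

- There are at most $2\delta N$ slots in which $j$ has a partner and at least one of the two is not quiet.
- No integer $h$ with $0<|h|<2n$ satisfies $|\alpha_{j\nu}h|_\circ\le4\delta/Q$ in $(1-6\delta)N$ or more slots.

By Lemma 3.4(a), the first condition fails with probability at most $e^{-2\delta^2N}$. The $\alpha_{j\nu}$ are independent and uniform over $\nu$. The second condition therefore fails with probability at most $4n\,2^NQ^{-(1-6\delta)N}$, which is at most $n^{-\delta}$ for large $Q$ and $n$.

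Thus $j$ is unreliable with probability $n^{-\Omega(1)}$. With high probability, all probes and all but $o(n)$ ordinary items are reliable.

Assume also the conclusion of Lemma 3.4(b). Let $j$ be reliable, and suppose that its partners have been decoded correctly. An item and its partner share a position, so their offsets cancel. Hence $t_j$ receives at least $(1-3\delta)N$ votes. Another integer with as many votes would share $(1-6\delta)N$ of them with $t_j$, and their difference would violate the second condition. So $\hat t_j=t_j$. Apply this first to the probes and then to the ordinary items. ∎

### 3.7 Contraction to the Exact Ranking

For an integer vector $x$, let $J(x)=\{j:x_j\ne t_j\}$.

**Lemma 3.6 (Uniform Margin).** *With high probability, every $x\in\mathcal T$ satisfies*

$$B(x,t)-B(t,t)\le-\delta\,|J(x)|\log n.$$

*Proof.* Throughout, $h$ ranges over the integers with $0<|h|<2n$.

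**Step 1: Exponential moments.** The left side equals $\sum_{j\in J(x)}G_j(x_j-t_j)$, where

$$G_j(h)=\tau^{-2}\sum_{k\ne j}\operatorname{Re}\big[Y_{jk}e^{-i\omega_{jk}(t_j-t_k)}(e^{-i\omega_{jk}h}-1)\big].$$

Given the design, $G_j(h)$ is Gaussian with mean $-D_j(h)$ and variance $D_j(h)$, where

$$D_j(h)=\tau^{-2}\sum_{k\ne j}(1-\cos\omega_{jk}h).$$

In a regular layout, counting the pairs that join $j$ to its two adjacent cells in each slot gives

$$D_j(h)\ge(2-o(1))\,s\sum_\nu\big(1-F_0(\alpha_{j\nu}h)\big).$$

Since $sN=O(\log n)$, it follows that

$$e^{-D_j(h)/2}\le n^{o(1)}w_j(h),\qquad w_j(h):=\prod_{\nu=1}^Ne^{-s(1-F_0(\alpha_{j\nu}h))}.$$

For $j\ne k$, the variables $G_j$ and $G_k$ share one noise entry, so their covariance is at most $2/\tau^2$. For a set $J$ of $b\le n^{1-\delta}$ items we have $b^2/\tau^2=o(b)$. Therefore, in a regular layout,

$$\mathbb E_\xi\exp\Big(\sum_{j\in J}G_j(h_j)\Big)\le n^{o(1)\,b}\prod_{j\in J}w_j(h_j). \tag{3.6}$$

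**Step 2: Averaging over colours.** Let $X=e^{-s(1-F_0(U))}$ with $U$ uniform on the circle. By (3.4),

$$\mathbb EX\le\frac1{\delta Q}+e^{-s(1-\delta)}\le\frac2{\delta Q}.$$

For large $Q$ we have $(4/(\delta Q))^N\le n^{-1-9\delta}$. Markov's inequality shows that, with high probability,

$$\sum_hw_j(h)\le n^{-8\delta}\qquad\text{for every special item }j. \tag{3.7}$$

Given the base frequencies, the functions $w_j$ of the ordinary items are independent. Their common mean is

$$\bar w(h)=\prod_{\nu=1}^N\frac1R\sum_{a=1}^Re^{-s(1-F_0(\beta_{\nu,a}h))}.$$

Let $M=\lceil2/\delta\rceil$. The factors of $\bar w(h)$ are independent, and each is an average of $R$ independent copies of $X\in[0,1]$. By the law of large numbers, each has $M$-th moment at most $(4/(\delta Q))^M$ once $R$ is large. Hence $\mathbb P(\bar w(h)>n^{-1-8\delta})\le n^{-\delta M}\le n^{-2}$. So, with high probability,

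$$\bar w(h)\le n^{-1-8\delta}\qquad\text{for every }h. \tag{3.8}$$

From now on, condition on base frequencies satisfying (3.7) and (3.8).

**Step 3: Few displaced items.** Suppose that $x$ displaces $b_1$ ordinary and $b_2$ special items, with $1\le b=b_1+b_2\le n^{1-\delta}$. Apply Markov's inequality to (3.6), and then average over the independent positions of the ordinary items. The probability that the layout is regular and $x$ violates the claim is at most

$$n^{2\delta b}\,n^{-(1+8\delta)b_1}\prod_{j\in J(x)\text{ special}}w_j(x_j-t_j).$$

We sum this over all $x$ with given $b_1$ and $b_2$.

- The range of $x$ is a shift of the range of $t$ by at most $b$. There are at most $2b+1\le3^b$ choices.
- By (3.7), summing over the displaced special items and their values contributes at most $(O(\log n)\,n^{-8\delta})^{b_2}$.
- The displaced ordinary items fill the remaining places of the range. There are at most $\binom n{b_1}b_1!\le n^{b_1}$ choices.

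The total probability is at most $\sum_{b\ge1}(b+1)\big(O(\log n)\,n^{-6\delta}\big)^b=o(1)$.

**Step 4: Many displaced items.** Put $\Sigma=n^{2\delta}\sum_j\sum_he^{G_j(h)}$. By (3.6)–(3.8), its expectation on the event that the layout is regular is at most $n^{1-6\delta+o(1)}$. Thus $\Sigma\le n^{1-\delta}$ with high probability.

The inequality $\log y\le y$ gives $G\le-2\delta\log n+n^{2\delta}e^G$ for every real $G$. So every $x$ with $b=|J(x)|>n^{1-\delta}$ satisfies

$$\sum_{j\in J(x)}G_j(x_j-t_j)\le-2\delta b\log n+\Sigma\le-\delta b\log n.\qquad∎$$

The next lemma holds for all vectors at once. We may therefore apply it to iterates that depend on the noise.

**Lemma 3.7 (Uniform Cross Term).** *Let $\Delta(x,y)=B(x,y)-B(t,y)-B(x,t)+B(t,t)$. With high probability, all $x,y\in\{1-n,\dots,n-1\}^n$ satisfy*

$$|\Delta(x,y)|\le O(\log n)\Big(\frac{bb'}n+\sqrt{\frac{bb'(b+b')}n}\Big),\qquad b=|J(x)|,\quad b'=|J(y)|.$$

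*Proof.* We have

$$\Delta(x,y)=\tau^{-2}\sum_{j\ne k}\operatorname{Re}\big[Y_{jk}(e^{-i\omega_{jk}x_j}-e^{-i\omega_{jk}t_j})(e^{i\omega_{jk}y_k}-e^{i\omega_{jk}t_k})\big].$$

At most $bb'$ terms are nonzero, and each noise entry occurs in at most two of them. Given the design, $\Delta$ is Gaussian, with mean at most $4bb'/\tau^2$ in modulus and variance at most $32bb'/\tau^2$. It deviates from its mean by more than $\sqrt{8(b+b')\log n}$ standard deviations with probability at most $2n^{-4(b+b')}$.

There are at most $(2n^2)^{b+b'}$ pairs $(x,y)$ with given $b$ and $b'$. A union bound over $b,b'\ge1$, together with $\tau^{-2}=O(n^{-1}\log n)$, proves the claim. ∎

#### Final Verification of the Main Theorem

Assume the conclusions of Lemmas 3.5–3.7. Let $y$ have $b'=o(n)$ wrong entries. Let $x$ be its update in the rank extraction step, with $b$ wrong entries. Since $t\in\mathcal T$,

$$0\le B(x,y)-B(t,y)\le-\delta b\log n+\Delta(x,y).$$

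Suppose that $b>b'/2$. Then $b+b'\le3b$, and dividing by $b\log n$ gives

$$\delta\le O\big(b'/n+\sqrt{b'/n}\big)=o(1),$$

a contradiction. Each round therefore at least halves the number of wrong entries. The starting vector $\hat t$ has $o(n)$ of them, so $y=t$ after $\lceil\log_2n\rceil$ rounds. The output is $r$, which proves Theorem 2.1(a). ∎

## 4 Conclusion

Tightness of the SyncRank relaxation and exact recovery of its ranking are governed by different noise scales. The scale $\sqrt{n/\log n}$ announced in [2] can be reached for exact ranking, but only with order $\log n$ frequencies. The threshold constant is then $1$, both for polynomial-time algorithms with linear pairwise embeddings and for arbitrary algorithms with arbitrary unit-modulus encodings.

The results are asymptotic, and the constants in the construction grow quickly as $c\to1$. As in [2], the noise is added after the embedding, so the theorems do not address errors already present in the raw scores. We leave open whether capacity can be reached efficiently when all pairs use the same nonlinear function of the rank difference.
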